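# A Short Proof of the Distribution-Dependent Vapnik-Chervonenkis Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vayatis and Azencott showed that, over a fixed family of distributions, the exponent $2\epsilon^2$ of the universal Vapnik-Chervonenkis (VC) bounds can be replaced by a Bernoulli Cramér transform, up to a factor $1-\beta$. The proofs known to us rest on covering numbers and on concentration inequalities for suprema of empirical processes. We give a complete proof which uses neither. We condition on a large deviation and learn the set responsible for it from a small number of labelled examples. The tools are Sauer's lemma, Jensen's inequality and the elementary properties of Shannon entropy. The constants are explicit, and the polynomial factor of the original bound is not needed.

## 1 Introduction and motivation

A VC bound controls the probability that some set of a given class has an empirical frequency far from its probability. The first such bound [17] holds for every distribution, and Talagrand [16] obtained the sharp form of this universal statement.

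When the probabilities of all the sets stay away from $1/2$, a faster decay is possible. Vayatis and Azencott [19, Theorem 2] showed that, for small deviations, the whole class then has almost the same exponential rate as its worst single member (see also the later study [18]). Their argument draws on much of the theory of empirical processes. The question addressed here is **how little of that theory the result requires**.

Our proof starts from the following observation. Suppose that a large deviation occurs, and call $\hat C$ a set which exhibits it. From $k$ labelled examples, one can predict $\hat C$ with an error of order $V\log k/k$, where $V$ is the VC dimension. Given the example points, the prediction has at most $(k+1)^V$ possible values, and the rest of the sample can be used to test them. Chernoff's method therefore applies to the prediction, and gives the sharp constant. To return to $\hat C$, we repeatedly multiply the number of examples by four.

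The proof is in Sect. 6. It can be read directly after the notation of Sect. 2 and the statements of Sect. 3.

## 2 Classical routes to the bound

Let $X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. We write $\mu(g)=\int g\,d\mu$, and logarithms are natural. Let $\Gamma$ be a family of Borel sets with finite VC dimension $V$. As in [19], we take $\Gamma$ countable. The object of study is the tail of

$$D_n=\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)| .$$

We use the VC dimension only through Sauer's lemma [14, 15, 17], whose proof is recalled in the appendix: for any points $z_1,\dots,z_k$,

$$\#\{(\mathbb 1_C(z_1),\dots,\mathbb 1_C(z_k)):C\in\Gamma\}\le (k+1)^V. \tag{1}$$

We know of two routes to the distribution-dependent bound.

- The proof sketched in [19] approximates $\Gamma$ by a net, counted with Haussler's theorem [10], and applies Chernoff's bound on the net. The oscillations near each net point are handled by Rademacher symmetrization, concentration about a median, and chaining.
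- A shorter derivation has been available since Bousquet's version [4] of Talagrand's concentration inequality. If $\mu(C)(1-\mu(C))\le\sigma^2$ on $\Gamma$, that inequality gives
$$\mathbf{Pr}\{D_n>\mathbf ED_n+u\}\le\exp\left(-\frac{nu^2}{2(\sigma^2+2\mathbf ED_n+u/3)}\right).$$
One then inserts the estimate $\mathbf ED_n\le c\sqrt{V/n}$, which comes from [7, 10].

The second deduction takes a few lines, but the difficulty lies inside the two quoted results (see [3] for their proofs). Table 1 lists what each argument contains when it is written out in full.

**Table 1.** Ingredients of the proofs

| | Size of the class | Passage between scales | Tail with the sharp constant |
|---|---|---|---|
| Proof in [19] | Haussler's packing theorem | Rademacher symmetrization, chaining over nets | Chernoff's bound, concentration about a median, control of the random variance |
| Proof through [4] | A packing bound | Rademacher symmetrization, Dudley's integral | Tensorization of entropy, a modified logarithmic Sobolev inequality, a differential inequality |
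| Sect. 6 | Inequality (1), chain rule for entropy | Induction from $4k$ to $k$ | Jensen's inequality for one product |

## 3 Distribution-dependent results

The Cramér transform of the Bernoulli law with parameter $p$ is

$$\Lambda_p(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.$$

Given a family $\mathcal P$ of probability distributions on $\mathbb R^d$, let $p$ be a point nearest to $1/2$ in the closure of $\{\mu(C):\mu\in\mathcal P,\ C\in\Gamma\}$. Then

$$\mu(C)(1-\mu(C))\le\sigma^2:=p(1-p)\qquad(\mu\in\mathcal P,\ C\in\Gamma). \tag{2}$$

If $p\in\{0,1\}$, then $D_n=0$ almost surely and there is nothing to prove. We therefore assume $0<p<1$.

**Theorem 1.** *For every $\beta>0$ there are $\epsilon_0(\beta,p)>0$ and $M(\beta,p,V)\ge1$ such that, whenever $0<\epsilon<\epsilon_0$ and $n\epsilon^2>M$,*

$$\sup_{\mu\in\mathcal P}\mathbf{Pr}\left\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\epsilon\right\}\le e^{-n(1-\beta)\Lambda_p(p+\epsilon)}.$$

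*Remark 1.* Theorem 2 of [19] is this statement with an additional factor $K(V)(n\epsilon^2)^V$ on the right, and with $\epsilon_0$ allowed to depend on $V$. Since $n\epsilon^2>1$, it follows with $K(V)=1$.

*Remark 2.* For $\beta<1$ and $V\ge1$, put $\theta=\beta/30$. The proof gives

$$\epsilon_0=\theta^2\sigma^2,\qquad M=\frac V{2\theta}\log\frac{2V}{\sigma^4\theta^3}.$$

The theorem comes from a suitable choice of $k$ in the following inequality.

**Proposition 1.** *Let $\mu\in\mathcal P$, let $0<\epsilon\le\sigma^2$, and let $k$ be an integer with $15\le k\le n/2$. Put $\lambda=\epsilon/\sigma^2$ and $s=\lambda\sqrt{n/k}$. Then*

$$\mathbf{Pr}\left\{\sup_{C\in\Gamma}(\mu_n(C)-\mu(C))>\epsilon\right\}\le(k+1)^V\exp\left(-\frac{n\epsilon^2}{2\sigma^2}\cdot\frac{1-\lambda}{\frac n{n-k}+24s+2s^2}\right).$$

## 4 Comparison with earlier proofs

What we claim as new is the proof. Theorem 1 itself also follows from the second route of Sect. 2, which even gives a threshold $M$ linear in $V$.

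Two choices account for the simplification.

- After conditioning on the deviation, we only estimate expectations, and the unknown probability enters them through its logarithm. No concentration inequality for a supremum is needed. A single lemma treats both the main term and the corrections.
- For the same reason, we only have to approximate one random set, and only on average. A Bayes classifier does this, so no net or packing bound is needed.

The ingredients have precedents. Auxiliary sample points go back to [17]. Conditioning on a rare event and using exchangeability to reduce to one coordinate is the method of Csiszár [6]. Lemma 1 adapts the entropy analysis of Bayes prediction by Haussler, Kearns and Schapire [11]. Prediction rules are also used to prove packing and covering bounds in [1, 10, 12]. Lemma 2 is a variant of the classical exponential maximal inequality, which Massart [13] uses conditionally on an event to obtain tail bounds.

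Lemma 3 is a chaining argument, indexed by the number of examples. Among its closest relatives are the sample size chaining of Hanneke and Moran [9] and the information-theoretic chaining of [2, 8]. Another is Zou's chain of conditional means of a maximizer [20], which is built on covers. Finally, Csikós and Mustafa [5] give an elementary proof of optimal-order sampling bounds for finite set systems. It uses packings and loses a constant factor in the exponent, so it does not yield Theorem 1.

## 5 A PAC-learning consequence

In terms of sample size, the result reads as follows.

**Corollary 1.** *Let $\beta,\delta\in(0,1)$ and $0<\epsilon<\epsilon_0(\beta,p)$. Then $\mathbf{Pr}\{D_n>\epsilon\}\le\delta$ for every $\mu\in\mathcal P$ as soon as*

$$n>\max\left(\frac{M(\beta,p,V)}{\epsilon^2},\ \frac{\log(1/\delta)}{(1-\beta)\Lambda_p(p+\epsilon)}\right).$$

*Proof.* The first condition makes Theorem 1 applicable, and the second makes its bound at most $\delta$. □

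## 6 Proof of Theorem 1

Fix $\mu\in\mathcal P$. Let $A$ be the event in Proposition 1, and assume $\mathbf{Pr}(A)>0$. Write $\mathbf{Pr}_A$ and $\mathbf E_A$ for probability and expectation conditional on $A$, and set

$$h_k=\log\frac{(k+1)^V}{\mathbf{Pr}(A)}.$$

Our aim is a lower bound on $h_k$.

On $A$, let $\hat C$ be the first set, in a fixed enumeration of $\Gamma$, with $\mu_n(\hat C)-\mu(\hat C)>\epsilon$. To learn $\hat C$ both on and off the sample, we mix two kinds of examples. Independently for each $i\le n$, toss a fair coin. On heads put $Z_i=X_i$, and on tails let $Z_i$ be a fresh point drawn from $\mu$. Define the labels and the training samples by

$$Y_i=\mathbb 1_{\hat C}(Z_i),\qquad S_k=(Z_i,Y_i)_{i<k}.$$

Both $A$ and $\hat C$ are symmetric functions of $X_1,\dots,X_n$. Hence, under $\mathbf{Pr}_A$, permuting the pairs $(X_i,Z_i)$ does not change their joint law with $\hat C$. We call this property *symmetry*. Under $\mathbf{Pr}_A$, the coins and the fresh points keep their joint law and remain independent of the $X_i$.

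For a bounded random function $g$, define its *bias*

$$b(g)=\mathbf E_A[g(X_n)-\mu(g)].$$

This is linear in $g$, and by symmetry

$$b(\mathbb 1_{\hat C})=\mathbf E_A[\mu_n(\hat C)-\mu(\hat C)]>\epsilon. \tag{3}$$

We say that $g$ is *determined by* $S_k$ if $g=G(S_k,\cdot)$ for a fixed Borel function $G$. The same term applies to a set through its indicator.

**Lemma 1 (prediction).** *For $1\le k\le n$ there is a set $B_k$, determined by $S_k$, such that*

$$\mathbf{Pr}_A\{X_n\in B_k\Delta\hat C\}+\mathbf E_A\,\mu(B_k\Delta\hat C)\le\frac{2h_k}k .$$

*Proof.* Let $H$ denote Shannon entropy under $\mathbf{Pr}_A$, and let $Z=(Z_1,\dots,Z_k)$. By (1), given $Z$, the vector $(Y_1,\dots,Y_k)$ takes at most $(k+1)^V\le e^{h_k}$ values. The chain rule, the fact that conditioning reduces entropy, and symmetry give in turn

$$\begin{aligned}
h_k\ge H(Y_1,\dots,Y_k\mid Z)&=\sum_{j=1}^kH\big(Y_j\mid Z,(Y_i)_{i<j}\big)\\
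&\ge\sum_{j=1}^kH\big(Y_j\mid Z,(Y_i)_{i\le k,\,i\ne j}\big)=k\,H(Y_k\mid S_k,Z_k).
\end{aligned}$$

Choose a Borel function $\eta$ with $\eta(S_k,Z_k)=\mathbf{Pr}_A\{Y_k=1\mid S_k,Z_k\}$, and put $B_k=\{z:\eta(S_k,z)>1/2\}$. Given $(S_k,Z_k)$, this classifier errs at $Z_k$ with probability $\min(\eta,1-\eta)$. By concavity, the entropy of a Bernoulli variable with parameter $\eta$ is at least this minimum. Thus, using symmetry again,

$$\mathbf{Pr}_A\{Z_n\in B_k\Delta\hat C\}=\mathbf{Pr}_A\{Z_k\in B_k\Delta\hat C\}\le H(Y_k\mid S_k,Z_k)\le\frac{h_k}k.$$

The set $B_k\Delta\hat C$ involves neither the $n$-th coin nor the $n$-th fresh point. Averaging over these two shows that the left side is half the sum in the statement. □

**Lemma 2 (testing).** *Let $1\le k<n$ and $0<\lambda\le1$. If $g$ is determined by $S_k$ and $|g|\le1$, then*

$$b(g)\le\frac{h_k}{\lambda(n-k)}+\frac{\lambda(1+\lambda)}2\,\mathbf E_A\,\mu(g^2).$$

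*Proof.* We may take $|G|\le1$. For each fixed $y\in\{0,1\}^{k-1}$, put

$$g_y=G\big((Z_i,y_i)_{i<k},\cdot\big),\qquad W_y=\prod_{i=k+1}^n\frac{e^{\lambda g_y(X_i)}}{\mu(e^{\lambda g_y})}.$$

Under the original probability $\mathbf{Pr}$, the points $X_{k+1},\dots,X_n$ are i.i.d. and independent of $(Z_i)_{i<k}$. So each $W_y$ has conditional mean $1$ given $(Z_i)_{i<k}$.

Let $T$ be the set of label vectors which $\Gamma$ induces on $(Z_i)_{i<k}$. It depends only on these points, and $\#T\le(k+1)^V$ by (1). On $A$, the actual label vector $Y=(Y_i)_{i<k}$ lies in $T$. Therefore

$$\mathbf E_AW_Y\le\frac1{\mathbf{Pr}(A)}\,\mathbf E\sum_{y\in T}W_y\le e^{h_k}.$$

Symmetry and Jensen's inequality now give

$$(n-k)\,\mathbf E_A\big[\lambda g(X_n)-\log\mu(e^{\lambda g})\big]=\mathbf E_A\log W_Y\le h_k .$$

Finally, $e^x\le1+x+\frac{1+\lambda}2x^2$ for $|x|\le\lambda\le1$, so that $\log\mu(e^{\lambda g})\le\lambda\mu(g)+\frac{1+\lambda}2\lambda^2\mu(g^2)$. Substitute this and divide by $\lambda(n-k)$. □

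**Lemma 3 (return to $\hat C$).** *Put $r_k=h_k/\sqrt{nk}$. For $15\le k\le n/2$,*

$$b(\mathbb 1_{\hat C}-\mathbb 1_{B_k})\le24\,r_k .$$

*Proof.* We use downward induction on $k$. If $k>n/8$, Lemma 1 bounds the left side by $2h_k/k\le2\sqrt8\,r_k$, which suffices.

Let $k\le n/8$. Since $k\ge15$, we have $4k+1\le4(k+1)\le(k+1)^{3/2}$. Hence $h_{4k}\le\frac32h_k$ and $r_{4k}\le\frac34r_k$. The function $g=\mathbb 1_{B_{4k}}-\mathbb 1_{B_k}$ is determined by $S_{4k}$, and Lemma 1 gives

$$\mathbf E_A\,\mu(g^2)=\mathbf E_A\,\mu(B_k\Delta B_{4k})\le\frac{2h_k}k+\frac{2h_{4k}}{4k}\le\frac{3h_k}k .$$

Apply Lemma 2 at the index $4k\le n/2$, with $\lambda=\sqrt{k/n}$:

$$b(g)\le\frac{\frac32h_k}{\lambda n/2}+\lambda\,\frac{3h_k}k=6r_k .$$

By the induction hypothesis,

$$b(\mathbb 1_{\hat C}-\mathbb 1_{B_k})=b(g)+b(\mathbb 1_{\hat C}-\mathbb 1_{B_{4k}})\le6r_k+24\cdot\tfrac34r_k=24r_k.\qquad\square$$

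*Proof of Proposition 1.* Take $g=\mathbb 1_{B_k}-\mu(B_k)$, which has the same bias as $\mathbb 1_{B_k}$. The map $q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$, so (2) and Lemma 1 give

$$\mathbf E_A\,\mu(g^2)=\mathbf E_A\big[\mu(B_k)(1-\mu(B_k))\big]\le\sigma^2+\frac{2h_k}k .$$

Combining (3) with Lemmas 2 and 3, we obtain

$$\epsilon<\frac{h_k}{\lambda(n-k)}+\frac{\lambda(1+\lambda)}2\left(\sigma^2+\frac{2h_k}k\right)+\frac{24h_k}{\sqrt{nk}} .$$

Use $\lambda\sigma^2=\epsilon$ and $1+\lambda\le2$, and multiply by $\lambda n$. This yields

$$\frac{n\epsilon^2}{2\sigma^2}(1-\lambda)\le h_k\left(\frac n{n-k}+2s^2+24s\right).$$

Since $\mathbf{Pr}(A)=(k+1)^Ve^{-h_k}$, this is the claim. □

*Proof of Theorem 1.* We may assume $\beta<1$. Put $\theta=\beta/30$, and suppose that $\epsilon<\theta^2\sigma^2$ and $t:=n\epsilon^2\ge1$. Then $\lambda=\epsilon/\sigma^2<\theta^2$ and $p+\epsilon<1$.

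Write $\Lambda=\Lambda_p(p+\epsilon)$. We have $\Lambda_p(p)=\Lambda_p'(p)=0$ and $\Lambda_p''(q)=1/(q(1-q))$. Since $\sigma^2-\epsilon\le q(1-q)\le1/4$ on $[p,p+\epsilon]$, Taylor's formula gives

$$2\epsilon^2\le\Lambda\le\frac{\epsilon^2}{2\sigma^2(1-\lambda)}. \tag{4}$$

Choose $k=\lceil x\rceil$, where $x=n\lambda^2/\theta^2=t/(\sigma^4\theta^2)$. As $16\le x\le\theta^2n$, we have $k\ge15$, $k+1\le2x\le\theta n$ and $s\le\theta$. So Proposition 1 applies, and

$$\frac n{n-k}+24s+2s^2\le\frac1{1-\theta}+24\theta+2\theta^2\le1+27\theta .$$

By (4), the exponent in Proposition 1 is in absolute value at least

$$\frac{(1-\lambda)^2}{1+27\theta}\,n\Lambda\ge(1-28\theta)\,n\Lambda\ge(1-\beta)\,n\Lambda+4\theta t .$$

Deviations of the opposite sign are covered by the same argument applied to the complements of the sets of $\Gamma$, which also satisfy (1) and (2). Adding the two bounds, we get, for every $\mu\in\mathcal P$,

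$$\mathbf{Pr}\{D_n>\epsilon\}\le\left[2\left(\frac{2t}{\sigma^4\theta^2}\right)^Ve^{-4\theta t}\right]e^{-n(1-\beta)\Lambda}.$$

The bracket is at most $1$ once $t$ exceeds some $M(\beta,p,V)\ge1$, which proves the theorem. For $V\ge1$, the inequality $2\theta t/V\le e^{2\theta t/V}$ bounds the bracket by $\big(2V/(\sigma^4\theta^3)\big)^Ve^{-2\theta t}$, and this gives the value of $M$ in Remark 2. □

## 7 Appendix - Sauer's bound on the number of traces

We recall the standard proof of (1). Let $F\subset\{0,1\}^k$ shatter no set of $V+1$ coordinates. We show by induction on $k$ that $\#F\le(k+1)^V$.

If $k=0$ or $V=0$, then $\#F\le1$. Otherwise, let $F'$ be the projection of $F$ on the first $k-1$ coordinates, and let $F''\subset F'$ consist of the vectors which have both extensions in $F$. The set $F'$ shatters no $V+1$ coordinates. The set $F''$ shatters no $V$ coordinates, because $F$ would shatter them together with the last one. Hence

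$$\#F=\#F'+\#F''\le k^V+k^{V-1}\le(k+1)^V.$$

## References

1. Alon, N., Hanneke, S., Moran, S., Waknine, T.: Uniform Convergence at Optimal Rate and Scale. arXiv:2610.24336 (2026)
2. Asadi, A.R., Abbe, E., Verdú, S.: Chaining Mutual Information and Tightening Generalization Bounds. arXiv:1806.03803 (2018)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
4. Bousquet, O.: A Bennett Concentration Inequality and its Application to Suprema of Empirical Processes. Comptes Rendus Mathématique **334** (2002) 495-500
5. Csikós, M., Mustafa, N.H.: Optimal Approximations Made Easy. arXiv:2008.08970 (2020)
6. Csiszár, I.: Sanov Property, Generalized I-Projection and a Conditional Limit Theorem. Annals of Probability **12** (1984) 768-793
7. Dudley, R.M.: Central Limit Theorems for Empirical Measures. Annals of Probability **6** (1978) 899-929
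8. Hafez-Kolahi, H., Golgooni, Z., Kasaei, S., Soleymani, M.: Conditioning and Processing: Techniques to Improve Information-Theoretic Generalization Bounds. Advances in Neural Information Processing Systems **33** (2020)
9. Hanneke, S., Moran, S.: A Theory of Universal Agnostic Learning. arXiv:2601.20961 (2026)
10. Haussler, D.: Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension. Journal of Combinatorial Theory, Series A **69** (1995) 217-232
11. Haussler, D., Kearns, M., Schapire, R.E.: Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension. Machine Learning **14** (1994) 83-113
12. Kupavskii, A., Zhivotovskiy, N.: When Are Epsilon-Nets Small? Journal of Computer and System Sciences **110** (2020) 22-36
13. Massart, P.: Concentration Inequalities and Model Selection. Lecture Notes in Mathematics, Vol. **1896**. Springer (2007)
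14. Sauer, N.: On the Density of Families of Sets. Journal of Combinatorial Theory, Series A **13** (1972) 145-147
15. Shelah, S.: A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages. Pacific Journal of Mathematics **41** (1972) 247-261
16. Talagrand, M.: Sharper Bounds for Gaussian and Empirical Processes. Annals of Probability **22** (1994) 28-76
17. Vapnik, V.N., Chervonenkis, A.Ya.: On the Uniform Convergence of Relative Frequencies of Events to their Probabilities. Theory of Probability and its Applications **16** (1971) 264-280
18. Vayatis, N.: Exact Rates in Vapnik-Chervonenkis Bounds. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **39** (2003) 95-119
19. Vayatis, N., Azencott, R.: Distribution-Dependent Vapnik-Chervonenkis Bounds. In: Computational Learning Theory (EuroCOLT'99). Lecture Notes in Computer Science, Vol. **1572**. Springer (1999)
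20. Zou, L.-Y.: The Optimal Sample Complexity of Agnostic PAC Learning for Partial Concept Classes. arXiv:2611.27946 (2026)
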